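# Submodular Hypergraph Spectra: Unconditional Inapproximability and Uncomputable Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Milenkovic defined variational eigenvalues $\lambda_k^{(p)}$ for submodular hypergraphs, gave algorithms for $k=2$, and asked for good approximations for other $k$. We prove a limit on such approximations that needs no complexity assumption. For every $p>1$, including $p=2$, and for all but six values of $k\ge 7$, it is NEXP-hard to approximate $\lambda_k^{(p)}$ within some constant factor $1+\epsilon$, even with hyperedges of bounded size. Every deterministic algorithm for this task therefore needs time $2^{n^{\Omega(1)}}$. We also reduce Hilbert's tenth problem over $\mathbb Q$ to finding the genus multiplicity of $\lambda_2^{(2)}$ for hyperedges of size at most three. By the recent solution of that problem, this multiplicity is uncomputable.

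## 1 Introduction

Spectral clustering replaces a hard cut problem by an eigenvalue problem. For the ordinary graph Laplacian this is a good exchange: the $k$-way Cheeger constant $h_k$ is NP-hard, while eigenvalues and their multiplicities come from linear algebra.

To bring the method to higher-order data, Li and Milenkovic [1] introduced $p$-Laplacians of submodular hypergraphs. These operators are nonlinear even for $p=2$, and their eigenvalues $\lambda_k^{(p)}$ are defined by a min-max over sets of Krasnoselski genus at least $k$. The work [1] relates $\lambda_k^{(p)}$ to Cheeger constants for all $k$, but its algorithms treat only $k=2$. Approximating the remaining eigenvalues is posed there as an open problem.

One might expect $\lambda_k^{(p)}$ to be no harder than the cut problem it relaxes. We show that it can be much harder. Bounding the genus of a sublevel set means finding an odd map from that set to a sphere. A sublevel set can have exponentially many cells, and an odd map on them can encode a solution of an exponentially long formula.

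We obtain three results.

- Approximating $\lambda_7^{(p)}$, and almost every later eigenvalue, within some constant factor is NEXP-hard for each $p>1$ and bounded hyperedge size. No deterministic polynomial-time approximation scheme exists, whether or not P equals NP. For $p=1$ we obtain the factor $1+1/N$ on ordinary graphs with $N$ vertices.
- For $p=2$, exact computation is already NEXP-hard with homogeneous hyperedges of size at most three.
- For the same class, no algorithm computes the genus of the set of unit eigenvectors of $\lambda_2^{(2)}$. For graphs, this number is just the dimension of an eigenspace.

### 1.1 Other related works

The earlier lower bounds known to us concern the second eigenvalue. Under the Small-Set Expansion Hypothesis, it is hard to approximate within a factor logarithmic in the hyperedge size [2, 3]; see also [4]. Computing the related parameter $\lambda_\infty$ exactly is NP-hard [5]. The bound of [6] for submodular sparsest cut is unconditional, but it hides a weight function of unbounded arity behind an oracle. The survey [7] anticipates that variational eigenvalues of graphs are difficult for $p$ near one, by analogy with the NP-hard Cheeger constants.

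Csorba [8] showed that box complexes of graphs realize all free $\mathbb Z_2$-homotopy types, and our realization theorems are in that spirit. The use of Whitehead products to encode quadratic equations is due to Čadek et al. [9], who proved that extendability of maps is undecidable. Vokřínek [10] showed that the existence of an odd map to an odd-dimensional sphere is decidable. Decidability of the index, and hence of the genus, is listed as unknown in [11].

Our undecidability proof adapts the gadget of [9]. That gadget does not apply to $\lambda_k^{(p)}$, because the relevant sublevel sets are suspensions, and suspension kills Whitehead products. Lemma 3.4 recovers a Whitehead product from the involution instead. Finally, the idea of moving between configurations encoded by codes and proofs of proximity comes from work on reconfiguration problems [12, 13].

Section 2 fixes notation and lists the results we quote. Section 3 describes which sublevel sets occur and how hard their genus is to find. Section 4 states the lower bounds. The proofs are in the Appendix.

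## 2 Mathematical Preliminaries

### 2.1 Submodular Hypergraphs and Their Spectra

A submodular hypergraph has a set $V$ of $N$ vertices with weights $\mu_v>0$, and a list $E$ of hyperedges, possibly parallel, with weights $\vartheta_e>0$. Each $e$ carries a symmetric submodular function $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=0$ and Lovász extension $f_e$. The largest hyperedge size is $\zeta(E)$. Input weights are rational. We use only two kinds of hyperedges:

- *homogeneous* hyperedges, with $f_e(x)=\operatorname{osc}(x_v:v\in e)=\max_{v\in e}x_v-\min_{v\in e}x_v$;
- *forks* $e=\{u,v,a\}$, with $f_e(x)=\frac12(|x_u-x_a|+|x_v-x_a|)$.

Write $\|x\|^p=\sum_v\mu_v|x_v|^p$ and
$$Q_p(x)=\sum_e\vartheta_ef_e(x)^p,\qquad Z_p(x)=\min_{c\in\mathbb R}\|x-c\mathbf 1\|^p,\qquad \mathcal R_p(x)=\frac{Q_p(x)}{Z_p(x)}.$$

All maps between spaces are continuous, and a map is *odd* if it commutes with the involutions. The genus $\gamma(A)$ is the least $j$ for which there is an odd map $A\to S^{j-1}$, with $\gamma(\emptyset)=0$. The variational eigenvalues are
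$$\lambda_k^{(p)}=\min_{\gamma(A)\ge k}\ \max_{x\in A}Q_p(x),$$
where $A$ ranges over closed symmetric subsets of $\{\|x\|=1\}$.

For $p=2$, a vector $x\neq0$ is an eigenvector for $\lambda$ if $2\lambda(\mu_vx_v)_v\in\partial Q_2(x)$. The *genus multiplicity* of $\lambda$ is the genus of its set of unit eigenvectors.

Define
$$Y_t=\Big\{y:\ \sum_v\mu_vy_v=0,\ \|y\|=1,\ \mathcal R_p(y)\le t\Big\}.$$
Centering and scaling send any nonconstant $x$ with $\mathcal R_p(x)\le t$ into $Y_t$, and this operation is odd.

The suspension $SX$ is $X\times[-1,1]$ with each end collapsed to a pole. Its involution is $(\xi,s)\mapsto(-\xi,-s)$, and $S\emptyset=S^0$.

**Lemma 2.1.** For $p\ge1$ and $t\ge0$, one has $\lambda_k^{(p)}\le t$ if and only if $\gamma(SY_t)\ge k$.

### 2.2 Succinct Complexes

**Definition 2.2.** A *succinct complex* of dimension at most $D$ is given by a Boolean circuit that computes a symmetric relation $\sim$ on $\{\pm1\}^n$. Its vertices are the strings $u$ with $u\sim u$, and its simplices are the sets of pairwise related vertices. We require that:

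- there is at least one vertex, and only vertices are related;
- $u\sim v$ if and only if $-u\sim-v$, and $u\not\sim-u$;
- every simplex has at most $D+1$ vertices.

Negation is a free involution on such a complex. The barycentric subdivision of any nonempty finite free simplicial $\mathbb Z_2$-complex has this form: name its antipodal pairs of simplices by strings $\pm(1,b)$, and let $\sim$ be comparability. Throughout, $D$ is a constant.

### 2.3 Relevant Background on Complexity and Homotopy

**(F1) Succinct 3SAT** [14]. Given a circuit that outputs the $j$-th clause of a 3-CNF formula from the binary expansion of $j$, deciding satisfiability of the formula is NEXP-complete.

**(F2) Assignment testers** [15]. There are $\rho>0$ and a polynomial-time algorithm that turns a circuit with input $z$ into a 3-CNF formula in $(z,\pi)$, with two properties. Every accepted $z$ extends to a satisfying assignment. If $z$ has relative Hamming distance $a$ from the accepted inputs, then every $(z,\pi)$ violates at least a $\rho a$ fraction of the clauses.

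**(F3) The Whitehead square.** Let $d\ge2$ and $\omega=[\iota,\iota]\in\pi_{2d-1}(S^d)$.

- (a) Let $\alpha,\beta$ be the suspended projections in the group $[\Sigma(S^{d-1}\times S^{d-1}),S^d]$. Every element is uniquely $\alpha^a\beta^bh$, with $a,b\in\mathbb Z$ and $h$ in the central subgroup $\pi_{2d-1}(S^d)$ carried by the top cell. The commutator of $\alpha$ and $\beta$ is $\pm\omega$ [16, Ch. X].
- (b) For even $d$, the Hopf invariant of $\omega$ is $\pm2$ [16]. If also $d\notin\{2,4,8\}$, all Hopf invariants are even [17].
- (c) For odd $d$, one has $2\omega=0$. If also $d\notin\{1,3,7,15,31,63,127\}$, then $\omega$ is not divisible by two. Indeed, a half of $\omega$ would give an element of Kervaire invariant one in the stable $(d-1)$-stem [18], which [19] excludes. For $d=5$ it suffices that $\omega$ generates $\pi_9(S^5)=\mathbb Z/2$ [20].

**(F4) Hilbert's tenth problem over $\mathbb Q$** [21, 22]. No algorithm decides whether an integer polynomial has a rational zero. These references are recent preprints, and only the undecidability conclusions of Theorem 4.3 use them.

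## 3 Sublevel Sets of $p$-Laplacians and Their Genus

### 3.1 Realization Theorems

We say that a hypergraph *realizes $X$ on $[t,t']$* if there are odd maps $X\to Y_t$ and $Y_{t'}\to X$. In that case
$$\gamma(Y_s)=\gamma(X),\qquad \gamma(SY_s)=\gamma(SX)\qquad(t\le s\le t').\tag{1}$$
In the next three theorems, $X$ is a succinct complex of dimension at most $D$. Each construction takes time polynomial in the size of its circuit.

**Theorem 3.1.** For $p=2$, one can construct a homogeneous hypergraph with $\zeta(E)=3$ and $\mu\equiv1$ that realizes $X$ on $[t,t]$, where $t=\lambda_2^{(2)}$ is a known integer. Moreover, $Y_t$ is the set of unit eigenvectors for $t$.

The second theorem keeps the genus fixed over a range of levels, which is what inapproximability requires.

**Theorem 3.2.** Let $p>1$. There are constants $r$ and $0<t<t'$, depending only on $p$ and $D$, such that one can construct a submodular hypergraph with $\zeta(E)\le r$ that realizes $X$ on $[t,t']$.

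**Theorem 3.3.** For $p=1$, one can construct a weighted graph and a rational $t>0$ such that the graph realizes $X$ on $[t,(1+1/N)t]$.

### 3.2 Hardness of the Genus

Let
$$\mathcal K=\{k\ge7\}\setminus\{9,10,17,33,65,129\}.$$
The following lemma imposes a nonlinear constraint on odd maps out of a suspension.

**Lemma 3.4.** Let $k\in\mathcal K$ and $d=k-2$. There is a free involution on $K=S^1\times S^{d-1}\times S^{d-1}$ with the following property. An odd map $SK\to S^d$ with degrees $a$ and $b$ on the suspensions of the last two factors exists if and only if $ab$ is even.

**Theorem 3.5.** For $k\in\mathcal K$, it is NEXP-hard to decide whether a succinct complex $X$ of dimension at most $2k-5$ satisfies $\gamma(SX)<k$.

Without the suspension, equations over the integers can be encoded.

**Theorem 3.6.** From an integer polynomial $f$, one can compute a finite free complex $X$ of dimension at most four such that $\gamma(X)\le3$ if and only if $f$ has a rational zero.

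## 4 Lower Bounds for Spectral Algorithms

### 4.1 Approximating $\lambda_k^{(p)}$

**Theorem 4.1.** Fix $k\in\mathcal K$. The following problems are NEXP-hard under polynomial-time many-one reductions.

1. For any fixed $p>1$, distinguishing $\lambda_k^{(p)}>(1+\epsilon)t$ from $\lambda_k^{(p)}\le t$ on submodular hypergraphs with $\zeta(E)\le r$. Here $\epsilon,t,r>0$ depend only on $p$ and $k$.
2. Distinguishing $\lambda_k^{(1)}>(1+1/N)t$ from $\lambda_k^{(1)}\le t$, given a weighted graph and $t$.
3. Deciding whether $\lambda_k^{(2)}>\lambda_2^{(2)}$ on homogeneous hypergraphs with $\zeta(E)=3$.

The hyperedge size in part 3 is optimal, since size two gives a matrix eigenproblem.

**Corollary 4.2.** For each of these problems there is $c>0$ such that no deterministic algorithm solves all inputs of length $n$ in time $O(2^{n^c})$. Neither answer has certificates of polynomial length that can be checked in polynomial time.

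In contrast, $h_k\le t$ is certified by listing $k$ sets. Thus no polynomial-time computable relaxation can track $\lambda_7^{(2)}$ within $1+\epsilon$. Neither can a Cheeger-type quantity that minimizes an efficiently computable cost over polynomially many sets.

The constant $\epsilon$ is small, and the theorem leaves room for approximations within larger factors. We do not obtain NEXP-hardness for $k\notin\mathcal K$. Randomized polynomial-time algorithms are excluded only if $\mathrm{BPP}\ne\mathrm{NEXP}$.

### 4.2 Multiplicities and the Min-Max Values of $\mathcal R_p$

The algorithms of [1] rest on the identity $\lambda_2^{(p)}=\min\mathcal R_p$. A natural way to continue them is to compute
$$\hat\lambda_k^{(p)}=\inf\{t:\gamma(Y_t)\ge k-1\}.$$
This equals $\lambda_k^{(p)}$ when $k=2$, and for all $k$ in the case of graphs with $p=2$. In general it cannot be computed at all.

**Theorem 4.3.** Hilbert's tenth problem over $\mathbb Q$ reduces to each of the following tasks. By (F4), no algorithm performs either of them.

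1. Deciding whether $\lambda_2^{(2)}$ has genus multiplicity at most three, for homogeneous hypergraphs with $\zeta(E)=3$.
2. For any fixed $p>1$, approximating $\hat\lambda_5^{(p)}$ within $1+\epsilon$ when $\zeta(E)\le r$. Here $\epsilon,r>0$ depend only on $p$.

## References

[1] P. Li and O. Milenkovic, Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering, arXiv:1803.03833.

[2] A. Louis, P. Raghavendra and S. Vempala, The complexity of approximating vertex expansion, FOCS 2013.

[3] T-H. H. Chan, A. Louis, Z. G. Tang and C. Zhang, Spectral properties of hypergraph Laplacian and approximation algorithms, arXiv:1605.01483.

[4] Y. Yoshida, Cheeger inequalities for submodular transformations, arXiv:1708.08781.

[5] M. Farhadi, A. Louis and P. Tetali, On the complexity of $\lambda_\infty$, vertex expansion, and spread constant of trees, arXiv:2003.05582.

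[6] Z. Svitkina and L. Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, SIAM J. Comput. 40 (2011).

[7] P. Deidda, F. Tudisco and D. Zhang, Nonlinear spectral graph theory, arXiv:2504.03566.

[8] P. Csorba, Homotopy types of box complexes, arXiv:math/0406118.

[9] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable, arXiv:1302.2370.

[10] L. Vokřínek, Decidability of the extension problem for maps into odd-dimensional spheres, arXiv:1401.3758.

[11] H. R. Daneshpajouh and F. Meunier, Box complexes: at the crossroad of graph theory and topology, arXiv:2307.00299.

[12] S. Hirahara and N. Ohsaka, Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems, STOC 2024.

[13] Karthik C. S. and P. Manurangsi, On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results, preprint, 2023.

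[14] C. Papadimitriou and M. Yannakakis, A note on succinct representations of graphs, Inform. Control 71 (1986).

[15] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

[16] G. W. Whitehead, *Elements of Homotopy Theory*, Springer, 1978.

[17] J. F. Adams, On the non-existence of elements of Hopf invariant one, Ann. of Math. 72 (1960).

[18] M. Barratt, J. Jones and M. Mahowald, The Kervaire invariant problem, Contemp. Math. 19 (1983).

[19] M. Hill, M. Hopkins and D. Ravenel, On the nonexistence of elements of Kervaire invariant one, Ann. of Math. 184 (2016).

[20] H. Toda, *Composition Methods in Homotopy Groups of Spheres*, Princeton, 1962.

[21] OpenAI, Hilbert's tenth problem over the rational numbers, preprint, github.com/openai/math, 2026.

[22] M. Bhargava and A. Burungale, A Diophantine definition of $\mathbb Z$ in $\mathbb Q$, arXiv:2611.16130.

# Appendix

## A Preliminary Proofs

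### A.1 Proof of Lemma 2.1

Suppose compact symmetric sets in a Euclidean space, avoiding the origin, decrease to $A$. Then their genus is eventually $\gamma(A)$. Indeed, extend an odd map $A\to\mathbb R^j\setminus\{0\}$ by Tietze's theorem and take the odd part, which has no zero near $A$.

Let $L_t=\{\|x\|=1,\ Q_p(x)\le t\}$. By this observation, $\lambda_k^{(p)}\le t$ if and only if $\gamma(L_t)\ge k$. It remains to show $\gamma(L_t)=\gamma(SY_t)$.

View $SY_t$ as the nonzero pairs $(y,c)$ up to positive scaling, where $c\in\mathbb R$ and $y$ is zero or a positive multiple of a point of $Y_t$. Since $\|y+c\mathbf 1\|^p\ge Z_p(y)$, normalizing $y+c\mathbf 1$ gives an odd map $SY_t\to L_t$.

Conversely, let $m(x)$ be the midpoint of the set of minimizers of $c\mapsto\|x-c\mathbf 1\|$. It is odd and continuous: it is the unique minimizer if $p>1$, and the mean of two weighted quantiles if $p=1$. Let $x^\perp$ be $x$ minus its $\mu$-mean. For $t'>t$, consider on $L_t$ the odd map
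$$x\mapsto\big((t'Z_p(x)-Q_p(x))_+\,x^\perp,\ m(x)\big).$$
If $m(x)=0$, then $Z_p(x)=1$ and the first entry is nonzero. So this defines an odd map into $SY_{t'}$. Letting $t'\downarrow t$ completes the proof. ∎

### A.2 A Robust Encoding of a Complex

An *NAE constraint* asks that three literals over $\pm1$ variables are not all equal. Write $\operatorname{viol}(s)$ for the fraction of constraints that $s$ violates. It is an even function of $s$.

**Lemma A.1.** There is a rational $\epsilon_0\in(0,1)$, depending only on $D$, with the following property. From a succinct complex $X$ and a constant integer $R\ge6(D+2)^2$, one can construct in polynomial time NAE constraints on a variable set $U$, and a probability vector $\nu$ on $U$ with inverse-polynomial minimum entry. With $|y|_\nu=\sum_u\nu_u|y_u|$, they satisfy:

1. For a random constraint with variables $u_1,u_2,u_3$, and any $y\in\mathbb R^U$, one has $\mathbb E\sum_i|y_{u_i}|\le6|y|_\nu$.
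2. There is an odd map $F:X\to[-1,1]^U$ such that each $F(\xi)$ agrees with a satisfying assignment outside a set of $\nu$-measure at most $2D/R$.
3. For every $L\ge1$, $F$ is the average of $L^2$ odd maps $F_j:X\to[-1,1]^U$. For each $\xi$ and $u$, one has $F_j(\xi)_u=\pm1$ for all but a $2D/L$ fraction of the indices $j$.
4. There is an odd map to $X$ from
$$\mathcal N=\{y\in\mathbb R^U:\ |y-s|_\nu\le\epsilon_0\text{ for some }s\in\{\pm1\}^U\text{ with }\operatorname{viol}(s)\le\epsilon_0\}.$$

*Proof.* **Construction.** Take an explicit linear code $c_0$ of constant relative distance, in $\pm1$ notation. Set $c(u)=u_1\cdot(\mathbf 1,c_0(u_1u))\in\{\pm1\}^\ell$, with two halves of equal length. Then $c(-u)=-c(u)$, and $c$ has constant relative distance $\delta_0$. Codewords can be recognized and inverted in polynomial time.

Apply (F2) to a circuit that accepts exactly the pairs $(c(u),c(v))$ with $u\sim v$. Replace each clause $a\vee b\vee b'$ by $\mathrm{NAE}(a,b,g)$ and $\mathrm{NAE}(\bar g,b',o)$. Here $g$ is new for each clause and $o$ is one common new variable.

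When $o$ is false, the two constraints can be met exactly when the clause holds. When $o$ is true, we may negate all variables, because the accepted set is symmetric. So the guarantees of (F2) persist with a smaller constant, again called $\rho\le1$. For $u\sim v$, choose satisfying auxiliary values $\pi(u,v)$ such that $\pi(-u,-v)=-\pi(u,v)$.

The set $U$ consists of code blocks $z^1,\dots,z^R$ of length $\ell$ and auxiliary blocks $\pi^{ij}$ for $i\ne j$. Impose the constraints on every $(z^i,z^j,\pi^{ij})$, and discard unused auxiliary variables. Let $\nu$ be the average of the uniform law on code bits and the law of a random position in a random constraint. This gives part 1.

**Parts 2 and 3.** Order the antipodal pairs of vertices. Given $\xi=\sum_jt_j[u_j]\in X$, with vertices listed in that order, let $\sigma_\xi$ be the step function on $[0,1]$ equal to $u_j$ on consecutive intervals of lengths $t_j$. It is odd in $\xi$, varies continuously in measure, and has at most $D$ jumps.

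Cut $[0,1]$ into equal intervals $I_1,\dots,I_R$. In $F(\xi)$, let $z^i$ be the mean of $c(\sigma_\xi(a))$ over $I_i$. Let $\pi^{ij}$ be the mean of $\pi(\sigma_\xi(a),\sigma_\xi(a'))$ over $I_i\times I_j$.

Evaluating at one point of each interval, instead of averaging, gives a satisfying assignment. It differs from $F(\xi)$ only in blocks that involve one of at most $D$ indices. These blocks have measure at most $D/(2R)+D/R$, which proves part 2.

For part 3, cut each interval into $L$ equal pieces. For $(l,l')\in[L]^2$, average $a$ only over the $l$-th piece and $a'$ only over the $l'$-th piece.

**Part 4.** Let $\operatorname{dist}(z,z')=\frac1{2\ell}\sum_a|z_a-z'_a|$ and $\beta=1/(6(D+2)^2)$. Choose $\epsilon_0<\rho\delta_0\beta^2/12$. For a vertex $u$ of $X$, and $y$ with code blocks $y^i$, put
$$m_u(y)=\frac1R\sum_i\Big(1-\frac3{\delta_0}\operatorname{dist}(y^i,c(u))\Big)_+.$$

Suppose $\operatorname{viol}(s)\le\epsilon_0$. Call a pair $i\neq j$ *good* if $s^i$ and $s^j$ are within $\delta_0/6$ of the codewords of two related vertices. A bad pair violates at least a $\rho\delta_0/12$ fraction of its constraints. Hence fewer than a $\beta^2$ fraction of the pairs are bad.

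If $u\not\sim v$, an index contributing to $m_u(s)$ and an index contributing to $m_v(s)$ form a bad pair. Thus $m_u(s)m_v(s)<\beta^2$. So the vertices with $m_u(s)\ge\beta$ form a simplex.

Next, let $n_u$ be the fraction of blocks $s^i$ within $\delta_0/6$ of $c(u)$. Sample $D+2$ independent indices. They are distinct and pairwise good with probability at least $1-\binom{D+2}2(1/R+\beta^2)\ge5/6$. In that event two of them decode to the same vertex, since $\dim X\le D$. Therefore $\binom{D+2}2\sum_un_u^2\ge5/6$. As $\sum_un_u\le1$, some $u$ has $n_u\ge6\beta$, and hence $m_u(s)\ge3\beta$.

Finally, $|y-s|_\nu\le\epsilon_0$ implies $|m_u(y)-m_u(s)|\le3\epsilon_0/\delta_0<\beta$. So on $\mathcal N$ the weights $(m_u(y)-2\beta)_+$ are not all zero and are supported on a simplex. Normalize them to barycentric coordinates. The resulting map is odd because $m_{-u}(-y)=m_u(y)$. ∎

### A.3 Gluing Gadgets

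Let $\mathcal T$ be a simply connected space with an involution and with $\pi_m(\mathcal T)=\mathbb Z$. Maps $S^m\to\mathcal T$ are then classified by an integer degree.

A *gadget* is a finite free complex $K$ with maps $\phi_1,\dots,\phi_j:S^m\to K$. Its *relation* is the set of tuples $(\deg G\phi_1,\dots,\deg G\phi_j)$ over all odd maps $G:K\to\mathcal T$.

For example, an odd map on two exchanged copies of a complex is an arbitrary map on one copy. So two copies of $S^m\vee S^m$, with the two inclusions and the pinch map into the first copy, give the relation $a+b=c$.

Fix finitely many gadgets. After homotopies, all their maps $\phi_i$ are simplicial on one triangulation $\mathsf S$ of $S^m$. Given a system $I$ of constraints in these relations, build a complex $X_I$ from the following pieces.

- For each variable, take two exchanged copies $\pm\mathsf S$.
- For each constraint, take a copy of its gadget.
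- For each occurrence of a variable as the $i$-th argument of a constraint, add a triangulated two-layer prism $\mathsf S\times[0,2]$ and its mirror image. Identify the bottom with the variable's copy $+\mathsf S$. Collapse the top simplicially into the gadget by $\phi_i$.

**Lemma A.2.** An odd map $X_I\to\mathcal T$ exists if and only if $I$ has an integer solution.

*Proof.* Given an odd map, assign each variable its degree on $+\mathsf S$. The prisms are homotopies, so all constraints hold.

Conversely, a solution gives odd maps on the gadgets and maps of matching degrees on the spheres $+\mathsf S$. Extend over the upper layer of each prism by the simplicial retraction that sends each vertex $(v,1)$ to $\phi_i(v)$. The two ends of the lower layer now have equal degrees, so a homotopy fills it. Define the map on the mirror images by oddness. ∎

## B Proof of Theorem 3.1

A *sign condition* is an inequality $\ell(y)\ell'(y)\le0$, where $\ell,\ell'$ are integer linear forms. Sign conditions express the equations $\ell=0$ and $\ell\ell'=0$. They also express $g=\operatorname{med}(a,b,c)$, through
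$$(g-a)(g-b)\le0,\qquad(g-b)(g-c)\le0,\qquad(g-a)(g-c)\le0.$$

**A cone for $X$.** Let $\mathcal C$ consist of the vectors $(y^0,\dots,y^D)=(t_0u_0,\dots,t_Du_D)$, with $t_i\ge0$ and $u_i\in\{\pm1\}^n$, such that $u_i\sim u_j$ whenever $t_it_j>0$. The formula $\sum t_i[u_i]/\sum t_i$ gives an odd map $\mathcal C\setminus\{0\}\to X$.

For a map back, choose a vertex $a(\sigma)$ of each simplex, with $a(-\sigma)=-a(\sigma)$. Send the barycenter of an $i$-simplex $\sigma$ to the vector with $a(\sigma)$ in block $i$ and zeros elsewhere. Extend linearly over the barycentric subdivision.

We now describe $\mathcal C$ by sign conditions with auxiliary variables. The equations $(y^i_a-y^i_1)(y^i_a+y^i_1)=0$ say that $y^i=t_iu_i$. Fix $i\le j$ and let $\tau=\min(t_i,t_j)$. Since $\operatorname{med}(y^i_a,y^j_1,-y^j_1)=\tau(u_i)_a$, medians compute $\tau u_i$, and likewise $\tau u_j$.

Let $q=\tau(u_i)_1$ represent true and $-q$ represent false. Evaluate the circuit for $\sim$ on $(\tau u_i,\tau u_j)$, using negation for NOT and $\operatorname{med}(\cdot,\cdot,q)$ for OR. Require the output to equal $q$. If $\tau=0$, this holds trivially. Otherwise the circuit reads $\pm(u_i,u_j)$, so the requirement is exactly $u_i\sim u_j$.

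All auxiliary variables are odd, continuous, positively homogeneous functions of $(y^0,\dots,y^D)$. We have thus identified $\mathcal C$ with a cone
$$\mathcal C'=\{y\in\mathbb R^m:\ell_j(y)\ell'_j(y)\le0\text{ for all }j\}$$
that has a description of polynomial size.

**The hypergraph.** Take vertices $o,1,\dots,m$ and two vertices $a_j,b_j$ for each condition. For $x_o=0$ and $y=(x_1,\dots,x_m)$, set
$$\Phi(x)=\sum_j\Big[(x_{a_j}-\ell_j(y))^2+(x_{b_j}-\ell'_j(y))^2+\operatorname{osc}(x_{a_j},x_{b_j},x_o)^2-(x_{a_j}-x_{b_j})^2\Big].$$
Extend $\Phi$ so that it is invariant under adding constants. We have $\operatorname{osc}(a,b,0)\ge|a-b|$, with equality exactly when $ab\le0$. Hence $\Phi\ge0$, and its zero set modulo constants is a linear copy of $\mathcal C'$.

Apart from the oscillation terms, $\Phi$ is a quadratic form with an integer matrix that annihilates $\mathbf 1$. This part equals $\sum_{u<v}c_{uv}(x_u-x_v)^2$ with integers $c_{uv}$. Choose an integer $M>\max|c_{uv}|$. Give each pair $uv$ an edge of weight $M+c_{uv}$, and add the homogeneous hyperedges $\{a_j,b_j,o\}$ with weight one. With $\mu\equiv1$ and $t=MN$,
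$$Q_2=\Phi+tZ_2.$$
So $\min\mathcal R_2=t$, and $\lambda_2^{(2)}=t$ by Lemma 2.1. The set $Y_t$ is a copy of $\mathcal C'\setminus\{0\}$ modulo positive scaling, so the hypergraph realizes $X$.

At a point $x\in Y_t$, the function $Q_2$ touches its smooth convex minorant $tZ_2$. Hence $2tx\in\partial Q_2(x)$. Conversely, this inclusion gives $x\perp\mathbf 1$ by shift invariance, and $Q_2(x)=t\|x\|^2$ by homogeneity. So $Y_t$ is the set of unit eigenvectors. ∎

## C Proof of Theorem 3.2

Here $p>1$ and $\mu$ is a probability vector. Call $x$ *normalized* if $\|x\|^p=Z_p(x)=1$. Put
$$B_r(x)=\mathbb E\operatorname{osc}(x_{v_1},\dots,x_{v_r})^p,$$
where the $v_i\sim\mu$ are independent. This is the energy of at most $N^r$ homogeneous hyperedges. We take $\operatorname{sgn}0=1$.

**Lemma C.1.** For every $\eta>0$ there is $\delta>0$ such that, for every $\delta'>0$ and all large enough $r$, the following hold for all $(V,\mu)$ and all normalized $x$.

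1. $B_r(x)\ge2^p-\delta'$.
2. If $B_r(x)\le2^p+\delta$, then $s=\operatorname{sgn}x$ satisfies $\|x-s\|\le\eta$ and $|\mathbb Es|\le\eta$.

*Proof.* Regard normalized vectors $x_n$ as random variables, and suppose that $r_n\to\infty$ and $\limsup B_{r_n}(x_n)\le2^p$. It suffices to find a subsequence along which
$$B_{r_n}(x_n)\to2^p,\qquad\|x_n-\operatorname{sgn}x_n\|\to0,\qquad\mathbb E\operatorname{sgn}x_n\to0.$$

Fix $r$, and choose $K$ with $r(2/K)^p\le\frac12$. Consider the $r$ disjoint events in which one sample exceeds $K$ in modulus and all others are at most $K/2$ in modulus. By Markov's inequality they give
$$B_r(x_n)\ge r2^{-p-1}\,\mathbb E\big[|x_n|^p;\,|x_n|>K\big].$$
Since $B_r$ increases with $r$, and $r$ is arbitrary, the variables $|x_n|^p$ are uniformly integrable. A subsequence therefore converges in law to a normalized random variable $x$.

By Fatou's lemma, $B_r(x)\le\liminf B_{r_n}(x_n)\le2^p$ for every $r$. So $x$ takes values in some interval $[c-1,c+1]$. Then $\mathbb E|x-c|^p\le1$, so $c$ minimizes this moment. The minimizer is unique, which gives $c=0$ and $|x|=1$. Stationarity at $c=0$ gives $\mathbb Ex=0$.

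Thus $x$ is a uniform sign, and $B_r(x)\to2^p$ as $r\to\infty$. The three limits follow. ∎

**The hypergraph.** Apply Lemma A.1, with $R$ to be chosen last. Let $V$ be the set of literals $u,\bar u$ for $u\in U$, each of weight $\nu_u/2$. For $y\in\mathbb R^U$, define $\hat y\in\mathbb R^V$ by $\hat y_u=y_u=-\hat y_{\bar u}$. Set
$$J(x)=\mathbb E_{v,a\sim\mu}\Big(\frac{|x_v-x_a|+|x_{\bar v}-x_a|}2\Big)^p,\qquad T(x)=\mathbb E\sum_{i\in\mathbb Z/3}|x_{\ell_i}-x_{\bar\ell_{i+1}}|^p,$$
where $(\ell_1,\ell_2,\ell_3)$ is a random constraint. Our energy is
$$Q_p=M_1B_r+\Psi,\qquad\Psi=M_2J+T,\qquad M_2=\Big\lceil\frac{18\cdot2^p}{2^{p-1}-1}\Big\rceil.$$

The term $J$ consists of forks. A fork with $a\in\{v,\bar v\}$ degenerates to an edge with a factor $2^{-p}$ in its weight. Rounding that factor to a rational number at the end shrinks the gap by arbitrarily little.

By Lemma A.1(1), $\Psi^{1/p}$ is a seminorm bounded by a multiple of $\|\cdot\|$ that depends only on $p$. So $\Psi$ is $\Lambda$-Lipschitz on the unit ball, with $\Lambda=\Lambda(p)$.

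**Sign vectors.** Let $s\in\{\pm1\}^V$, $b=\mathbb Es$ and $q=\nu\{u:s_u=s_{\bar u}\}$. A pair with opposite values contributes $1$ to $J$. A pair with common value $\pm1$ contributes $2^{p-1}(1\mp b)$. The masses of the pairs with common value $+1$ and $-1$ differ by $b$, so
$$J(s)=1+(2^{p-1}-1)q-2^{p-1}b^2.$$
Among three signs, one pair is equal if the NAE constraint holds, and three pairs are equal otherwise. A random constraint meets a variable with $s_u=s_{\bar u}$ with probability at most $6q$. Hence
$$T(s)\ge2^p\big(1+2\operatorname{viol}(s|_U)-18q\big).$$
With $\psi_0=M_2+2^p$, we obtain
$$\Psi(s)\ge\psi_0+2^{p+1}\operatorname{viol}(s|_U)-2^{p-1}M_2b^2.\tag{2}$$
Also, $\Psi(\hat s)=\psi_0$ for every satisfying assignment $s\in\{\pm1\}^U$.

**Constants.** Choose $\eta\le\epsilon_0/2$ with $\Lambda\eta+2^{p-1}M_2\eta^2\le2\epsilon_0$. Take $\delta$ from Lemma C.1 and set $M_1=\lceil(\psi_0+1)/\delta\rceil$. Take $r\ge3$ large enough for $\delta'=\epsilon_0/M_1$. Let
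$$t=2^pM_1+\psi_0+\epsilon_0/2,\qquad t'=2^pM_1+\psi_0+\epsilon_0.$$
None of these constants depends on $R$ or $X$.

**The map $Y_{t'}\to X$.** Given $y\in Y_{t'}$, let $x$ be the normalized positive multiple of $y-m(y)\mathbf 1$, with $m$ as in Section A.1. Then $x$ is odd and continuous in $y$, and $Q_p(x)\le t'$.

Since $\Psi\ge0$, we have $B_r(x)\le2^p+\delta$. So $s=\operatorname{sgn}x$ satisfies $\|x-s\|\le\eta$ and $|b|\le\eta$. Since $B_r(x)\ge2^p-\delta'$, we also have $\Psi(x)\le\psi_0+2\epsilon_0$. Now (2) gives
$$2^{p+1}\operatorname{viol}(s|_U)\le2\epsilon_0+\Lambda\eta+2^{p-1}M_2\eta^2\le4\epsilon_0.$$
Thus $\operatorname{viol}(s|_U)\le\epsilon_0$. Moreover, $\big|x|_U-s|_U\big|_\nu\le2\eta\le\epsilon_0$. So $x|_U\in\mathcal N$, and Lemma A.1(4) supplies the map.

**The map $X\to Y_t$.** Let $x=\widehat{F(\xi)}$. Its entries lie in $[-1,1]$, so $B_r(x)\le2^p$. It is within $\kappa=2(2D/R)^{1/p}$ of $\hat s$ for a satisfying assignment $s$, and $Z_p(\hat s)=1$. For a large enough constant $R$, the vector $x$ is therefore nonconstant and
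$$\mathcal R_p(x)\le\frac{2^pM_1+\psi_0+\Lambda\kappa}{(1-\kappa)^p}\le t.\qquad∎$$

## D Proof of Theorem 3.3

Let $\alpha=\epsilon_0/42$, and apply Lemma A.1 with a constant $R$ that is also at least $20D/\alpha$. Extend $\operatorname{viol}$ to $[-1,1]^U$ as $\frac14\mathbb E(1+\ell_1\ell_2+\ell_2\ell_3+\ell_3\ell_1)$. This function is nonnegative and $3$-Lipschitz for $|\cdot|_\nu$. Hence
$$P(y)=\operatorname{viol}(y)+\sum_u\nu_u(1-y_u^2)$$
is nonnegative and $5$-Lipschitz on the cube, and $P(F(\xi))\le20D/R\le\alpha$. Since $|y-\operatorname{sgn}y|_\nu\le\sum_u\nu_u(1-y_u^2)$, every $y$ in the cube with $P(y)\le\epsilon_0/3$ lies in $\mathcal N$.

Write $P=\frac54+\tilde P$, where $\tilde P$ is a quadratic form with matrix entries of modulus at most $2$.

**The graph.** Let $V=U\times\{\pm1\}\times[L^2]$, with $\mu_{(u,\sigma,j)}=\nu_u/(2L^2)$. For $x\in\mathbb R^V$, let $y(x)_u$ be the mean of $\sigma x_{(u,\sigma,j)}$ over $\sigma$ and $j$. Then $y(\mathbf 1)=0$ and $|y(x)|_\nu\le\|x\|$. Consequently,
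$$\tilde P(y(x))=\sum_{a<a'}c_{aa'}(x_a-x_{a'})^2,\qquad|c_{aa'}|\le2\mu_a\mu_{a'}/\nu_{\min}^2.$$
Put $\kappa=\nu_{\min}^2/10$. Give each pair the edge weight $2\mu_a\mu_{a'}+2\kappa c_{aa'}$, which lies between $\mu_a\mu_{a'}$ and $3\mu_a\mu_{a'}$.

Let $S$ be a nonempty proper subset with sign vector $s$, and let $b=\mathbb Es$. Its cut weight is $\frac12(1-b^2+\kappa\tilde P(y(s)))$, and its smaller side has volume $\frac12(1-|b|)$. Also, $|\tilde P(y(s))|\le5|y(s)|_\nu\le5(1-|b|)$. With $t_0=1-5\kappa/4$, its conductance therefore satisfies
$$c(S)=1+|b|+\frac{\kappa\tilde P(y(s))}{1-|b|}\ \ge\ t_0+\frac{|b|}2+\kappa P(y(s)),\tag{3}$$
with equality if $b=0$. Set $t=t_0+2\kappa\alpha$ and $t'=t_0+3\kappa\alpha$.

**The map $Y_{t'}\to X$.** Let $g(S)=(t_0+4\kappa\alpha-c(S))_+$, with $g(\emptyset)=g(V)=0$. For $x\in Y_{t'}$, let $S_\theta=\{x>\theta\}$ have sign vector $s_\theta$, and define
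$$\bar y(x)=\frac{\int g(S_\theta)\,y(s_\theta)\,d\theta}{\int g(S_\theta)\,d\theta}.$$
The quantities $Q_1(x)$ and $Z_1(x)$ are the integrals of the cut weight and of the smaller volume of $S_\theta$. So $c(S_\theta)\le t'$ on an interval of thresholds, and the denominator is positive. Both integrals are Lovász extensions, so $\bar y$ is continuous. It is odd because $g$ is invariant under complementation.

By (3), every set with $g(S)>0$ has $P(y(s))\le4\alpha$ and $|b|\le\alpha$. Two nested such sets satisfy $\|s-s'\|=|b-b'|\le2\alpha$. Hence $P(\bar y(x))\le4\alpha+10\alpha=\epsilon_0/3$. So $\bar y(x)\in\mathcal N$, and Lemma A.1(4) applies.

**The map $X\to Y_t$.** Put $x_{(u,\sigma,j)}=\sigma F_j(\xi)_u$, so that $y(x)=F(\xi)$. By Lemma A.1(3), $x$ is within $2D/L$ of a sign vector with $b=0$. The functions $Q_1$ and $Z_1$ are Lipschitz with absolute constants. Equality in (3) therefore gives
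$$\mathcal R_1(x)\le t_0+\kappa\alpha+O(D/L).$$
This is at most $t$ when $L$ is a large enough constant multiple of $\lceil1/(\kappa\alpha)\rceil$, which is polynomial. Finally, $t\le1$ and $N\ge L$ give $t'/t\ge1+\kappa\alpha\ge1+1/N$. ∎

## E Proofs of Lemma 3.4 and Theorem 3.5

Fix $e\in S^d$. Let $W$ be the space of paths $w:[-1,1]\to S^d$ from $-e$ to $e$, with the involution $(\tau w)(s)=-w(-s)$. After a rotation, any odd map $SX\to S^d$ sends the poles to $\pm e$. Such maps are the same as odd maps $X\to W$.

The space $W\simeq\Omega S^d$ is simply connected, and $\pi_{d-1}(W)=\mathbb Z$. For a finite complex $P$, homotopy classes of maps $P\to W$ correspond to those of maps $SP\to S^d$. This holds because evaluation at the two poles is a fibration over the simply connected space $S^d\times S^d$.

### E.1 Proof of Lemma 3.4

Let $P=S^{d-1}\times S^{d-1}$. Let $\sigma_0$ be the identity of $S^{d-1}$ if $d$ is even, and a reflection fixing the base point if $d$ is odd. Put $\sigma=\sigma_0\times\sigma_0$, and give $K=S^1\times P$ the free involution $(z,y)\mapsto(-z,\sigma y)$.

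Restricting to the upper half circle shows that an odd map $K\to W$ is the same as a map $g:P\to W$ together with a homotopy from $g$ to $\tau g\sigma$.

Let $G\in[\Sigma P,S^d]$ be the class of $g$, and let $A$ be a based map homotopic to the antipodal map of $S^d$. Then $\theta(G)=A\circ G\circ\Sigma\sigma$ defines a group automorphism. Reversing the suspension coordinate inverts a class, so $\tau g\sigma$ has class $\theta(G)^{-1}$. The required homotopy therefore exists exactly when $G\,\theta(G)=1$.

Write $G=\alpha^a\beta^bh$ as in (F3a), so that $a$ and $b$ are the two degrees. Since $\deg A\cdot\deg\sigma_0=(-1)^{d+1}(-1)^d=-1$, we have $\theta(\alpha)=\alpha^{-1}$ and $\theta(\beta)=\beta^{-1}$. Since $\sigma$ has degree one on the top cell, $\theta(h)=A_*h$. Thus
$$G\,\theta(G)=\alpha^a\beta^b\alpha^{-a}\beta^{-b}\,h\,A_*h.$$
The pair $(a,b)$ is therefore attainable if and only if some $h\in\pi_{2d-1}(S^d)$ satisfies
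$$\pm ab\,\omega+h+A_*h=0.\tag{4}$$

If $d$ is odd, then $A_*h=h$. By (F3c), equation (4) is solvable exactly when $ab$ is even.

If $d$ is even, then $A_*$ preserves the Hopf invariant $H$, and $A_*\omega=[-\iota,-\iota]=\omega$. Equation (4) gives $H(h)=\pm ab$, so $ab$ is even by (F3b). Conversely, for even $ab$ the class $h=\mp(ab/2)\omega$ solves (4). ∎

### E.2 Proof of Theorem 3.5

Use Section A.3 with $\mathcal T=W$ and $m=d-1$. We have gadgets for the relations "$a+b=c$" and "$ab$ is even".

The antipodal sphere $S^{d-1}$ with the identity map is a gadget for "$a$ is odd". Indeed, odd self-maps of $S^d$ have odd degree by Borsuk's theorem, and suspensions of the circle maps $z\mapsto z^{2j+1}$ attain every odd degree.

Given an instance of (F1), form a system $I$ as follows.

- For each Boolean variable $v$, require that $a_v+a_{\bar v}=b_v$ and that $b_v$ is odd.
- For each clause $\ell_1\vee\ell_2\vee\ell_3$, take new variables $y_1,\dots,y_5$. Require that $y_1+y_2=y_4$, that $y_4+y_3=y_5$, that $y_5$ is odd, and that $y_ia_{\bar\ell_i}$ is even for $i=1,2,3$.

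In a solution, declare a literal $\ell$ true when $a_\ell$ is odd. Exactly one of $v,\bar v$ is then true. In each clause one of $y_1,y_2,y_3$ is odd, which forces the corresponding literal to be true.

Conversely, a satisfying assignment gives a solution in $\{0,1\}$: in each clause, set $y_i=1$ for one true literal and $y_i=0$ for the other two. By Lemma A.2, the formula is satisfiable exactly when $\gamma(SX_I)\le d+1=k-1$.

The complex $X_I$ has dimension $2d-1=2k-5$. Each simplex has a unique name that consists of a sign, the index of a Boolean variable or clause, and a label from a fixed finite set. The involution flips the sign. Whether one simplex is a face of another is determined by their names and at most one evaluation of the clause circuit. So the barycentric subdivision of $X_I$ is a succinct complex whose circuit can be written down in polynomial time. ∎

## F Proof of Theorem 3.6

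Use Section A.3 with $\mathcal T=S^2$ and $m=2$. The sum gadget is as before, and the antipodal $S^2$ is a gadget for "$a$ is odd".

Following [9], attach a $4$-cell to a wedge of four $2$-spheres along $[\iota_1,\iota_2]-[\iota_3,\iota_4]$. A map of degrees $a_1,\dots,a_4$ on the wedge extends exactly when $(a_1a_2-a_3a_4)\omega=0$. By (F3b), $\omega$ has infinite order. So two exchanged copies of a $4$-dimensional simplicial model of this complex give the relation $a_1a_2=a_3a_4$.

Given $f$, let $w=1+s_1^2+\dots+s_4^2$ and $g(x,s)=w^{\deg f}f(x/w)$. If $f$ has a rational zero, then $g$ has an integer zero, by taking a common denominator and applying the four-square theorem. If $g$ has a rational zero, then so does $f$.

With auxiliary variables, write $g=0$ as equations $a+b=c$ and $ab=c$, in which a variable $a_0$ stands for the constant one. Obtain a system $I$ by replacing each $ab=c$ with $ab=ca_0$, and by requiring only that $a_0$ is odd.

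An integer zero of $g$ solves $I$ with $a_0=1$. Conversely, dividing a solution of $I$ by $a_0\ne0$ gives a rational zero of $g$. By Lemma A.2, $f$ has a rational zero exactly when there is an odd map $X_I\to S^2$, that is, when $\gamma(X_I)\le3$. ∎

## G Proofs for Section 4

*Proof of Theorem 4.1.* Suppose a hypergraph realizes $X$ on $[t,t']$. By (1) and Lemma 2.1,
$$\gamma(SX)\ge k\ \Rightarrow\ \lambda_k^{(p)}\le t,\qquad\gamma(SX)<k\ \Rightarrow\ \lambda_k^{(p)}>t'.$$
Composing Theorem 3.5 with Theorems 3.2, 3.3 and 3.1 gives parts 1, 2 and 3, respectively. ∎

*Proof of Corollary 4.2.* By the deterministic time hierarchy theorem, some language in EXP cannot be decided in time $O(2^n)$. It reduces to each of our problems in time $O(n^a)$, for some constant $a$. An algorithm with running time $O(2^{n^c})$ and $c<1/a$ would contradict this.

Short certificates for one answer would give $\mathrm{NEXP}\subseteq\mathrm{NP}$, which contradicts the nondeterministic time hierarchy theorem. Short certificates for the other answer would give $\mathrm{NEXP}\subseteq\mathrm{coNP}$. This forces $\mathrm{NP}=\mathrm{coNP}$ and leads to the same contradiction. ∎

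*Proof of Theorem 4.3.* Let $X$ be the barycentric subdivision of the complex in Theorem 3.6, presented as in Definition 2.2. In the hypergraph of Theorem 3.1, the genus multiplicity of $\lambda_2^{(2)}$ equals $\gamma(X)$. This proves part 1.

In the hypergraph of Theorem 3.2, equation (1) gives $\hat\lambda_5^{(p)}\le t$ if $\gamma(X)\ge4$, and $\hat\lambda_5^{(p)}\ge t'$ otherwise. Any $\epsilon>0$ with $1+\epsilon<t'/t$ proves part 2. ∎
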